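# Rosenbrock linearizations beyond the ansatz spaces for multivariable state-space systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G(\lambda)=D(\lambda)+CA(\lambda)^{-1}B$ be the transfer function of a multivariable state-space system, where $A(\lambda)$ is $n\times n$ of degree $m\ge2$, $D(\lambda)$ is $r\times r$ of degree $k\ge2$, $r\le n$, and $B,C$ are constant. For almost every such system we classify the Rosenbrock linearizations of size $mn+kr$ up to block diagonal strict equivalence. Those in the ansatz spaces of Bist and Behera lie in a single class, which is the only class when $r=1$. When $r\ge2$, the classes form infinitely many disjoint families, each with $(m+k-2)r(r-1)/2$ parameters, and no finite collection of vector spaces of linearizations meets them all. We also construct a Hermitian system and a vector space of pencils, almost all of which are linearizations in the classical sense, such that no algorithm decides whether a given rational hyperplane of the space contains a Rosenbrock linearization.

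## 1. Introduction

Let $A(\lambda)=\sum_{j=0}^m\lambda^jA_j$ be an $n\times n$ matrix polynomial. A pencil is a *linearization* of $A(\lambda)$ if it is unimodularly equivalent to $\operatorname{diag}(I,A(\lambda))$. When $A_m$ is nonsingular, any two linearizations of size $mn$ are strictly equivalent [9]. In that case the ansatz spaces $\mathcal L_1(A)$ and $\mathcal L_2(A)$ of [14] contain every linearization of this size, up to constant changes of bases.

Next, consider the linear time invariant system
$$A\Big(\frac d{dt}\Big)x(t)=Bu(t),\qquad y(t)=Cx(t)+D\Big(\frac d{dt}\Big)u(t),$$
where $D(\lambda)=\sum_{j=0}^k\lambda^jD_j$ is $r\times r$, $B\in\mathbb C^{n\times r}$ and $C\in\mathbb C^{r\times n}$. Throughout, $m,k\ge2$ and $1\le r\le n$. The system matrix and the transfer function are
$$\mathcal S(\lambda)=\left[\begin{array}{c|c}A(\lambda)&-B\\\hline C&D(\lambda)\end{array}\right],\qquad G(\lambda)=D(\lambda)+CA(\lambda)^{-1}B.$$
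A *Rosenbrock linearization* of $\mathcal S$ is a linearization with constant off-diagonal blocks for which the unimodular transformations are block diagonal, see Definition 2.1.

Rosenbrock linearizations of first order systems were introduced in [1], and affine spaces of them were studied in [6]. For the system above, Fiedler pencils were constructed in [2] and generalized Fiedler pencils with repetition in [4]. In order to enlarge the supply of linearizations, Bist and Behera [3] introduced two vector spaces $\mathbb L_1(G)$ and $\mathbb L_2(G)$. They gave a rank condition which shows that almost all members of these spaces are Rosenbrock linearizations.

We determine how far this supply can be enlarged. Our results are the following.

- For almost every $\mathcal S$, the Rosenbrock linearizations in $\mathbb L_1(G)\cup\mathbb L_2(G)$ lie in one class under block diagonal strict equivalence. For $r=1$ there is no other class (Corollary 3.4).
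- For $r\ge2$ and almost every $\mathcal S$, the classes form infinitely many disjoint families of dimension exactly $(m+k-2)r(r-1)/2$ (Theorem 4.4). A vector space almost all of whose members are Rosenbrock linearizations meets only finitely many of these families. The degrees of the unimodular transformations are unbounded, even though $\mathcal S$ is fixed (Corollary 4.5).
- For a particular Hermitian $\mathcal S$, it is undecidable whether a given vector space of pencils contains a Rosenbrock linearization (Corollary 5.5). So the rank condition of [3] has no algorithmic counterpart for arbitrary vector spaces.

All of these results concern pencils of size $mn+kr$ and systems with nonsingular $A_m$ and $D_k$. The last one uses a large value of $n=r$. It concerns the search in a space, and we make no claim about testing a single pencil.

The proofs borrow three ideas from other subjects. The pairs of modules counted in Section 4 form an open part of a variant of an affine Springer fibre, and we count them by the triangular method of Kazhdan and Lusztig [13]. The integer labels of the families are shifts of exponents at infinity, as in the theory of Schlesinger transformations, see Borodin [5]. The use of a polynomial Pell equation to single out the integers is due to Denef [7]. We apply it to unimodular similarity, a problem which was solved for $2\times2$ polynomial matrices over finite fields in [10].

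Section 2 collects the definitions and the known results that we use. Section 3 describes Rosenbrock linearizations by pairs of $r\times r$ rational matrices. Section 4 contains the classification, and Section 5 the Hermitian construction.

**Notation.** We write $e_j$ for the standard unit vectors, $\otimes$ for the Kronecker product, and $\Lambda_{m-1}=[\lambda^{m-1}\ \cdots\ \lambda\ 1]^T$. The argument $\lambda$ is often omitted. A matrix polynomial is Hermitian if its coefficients are. "Almost every" refers to Lebesgue measure on the coefficients. We put $z=1/\lambda$ and $\mathcal O=\mathbb C[[z]]$, and regard rational functions as elements of $\mathbb C((z))$. The *order* of a series is the least exponent of $z$ in it. Finally, $\mathbb Z_0^r$ is the set of $p\in\mathbb Z^r$ with $\sum p_i=0$, and $z^p=\operatorname{diag}(z^{p_1},\dots,z^{p_r})$.

## 2. Basic results

**Definition 2.1** ([2, 3]). A *system pencil* is a matrix
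$$\mathbb L(\lambda)=\left[\begin{array}{c|c}L(\lambda)&\mathcal B\\\hline\mathcal C&K(\lambda)\end{array}\right],$$
where $L$ is an $mn\times mn$ pencil, $K$ is a $kr\times kr$ pencil, and $\mathcal B,\mathcal C$ are constant. It is a *Rosenbrock linearization* of $\mathcal S$ if
$$\operatorname{diag}(U,\widetilde U)\,\mathbb L\,\operatorname{diag}(V,\widetilde V)=\operatorname{diag}(I_{(m-1)n},\mathcal S,I_{(k-1)r})\tag{2.1}$$
for some unimodular $U,V$ of size $mn$ and $\widetilde U,\widetilde V$ of size $kr$.

In [3] the leading coefficient of $K$ is also required to be nonsingular. This follows from (2.1) when $D_k$ is nonsingular.

We denote the set of Rosenbrock linearizations by $\mathcal R(\mathcal S)$. Two system pencils are in the same *class* if one is obtained from the other by constant nonsingular block diagonal factors on the left and on the right.

We write $(L,v)\in\mathcal L_1(A)$ if $L(\Lambda_{m-1}\otimes I_n)=v\otimes A$, and $(L,v)\in\mathcal L_2(A)$ if $(\Lambda_{m-1}^T\otimes I_n)L=v^T\otimes A$. The spaces of [3] are
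$$\mathbb L_1(G)=\left\{\left[\begin{array}{c|c}L&-ve_k^T\otimes B\\\hline we_m^T\otimes C&K\end{array}\right]:(L,v)\in\mathcal L_1(A),\ (K,w)\in\mathcal L_1(D)\right\},$$
$$\mathbb L_2(G)=\left\{\left[\begin{array}{c|c}L&-e_mw^T\otimes B\\\hline e_kv^T\otimes C&K\end{array}\right]:(L,v)\in\mathcal L_2(A),\ (K,w)\in\mathcal L_2(D)\right\}.$$

A triple $(P,B_0,C_0)$ of matrix polynomials with $P$ regular is *minimal* if $[P\ \ B_0]$ and $[P^T\ \ C_0^T]$ have full row rank at every $\lambda\in\mathbb C$.

**Definition 2.2.** The system matrix $\mathcal S$ is *admissible* if $(A,B,C)$ is minimal and $A_m$, $D_k$ and $CA_m^{-1}B$ are nonsingular.

Almost every $\mathcal S$ is admissible. Indeed, if $\det A$ has simple roots, then $(A,B,C)$ is minimal for almost all $B$ and $C$.

Let $\nu(M)$ be the number of finite poles of a rational matrix $M$, counted in its Smith–McMillan form. Unimodular factors do not change it. We need the following facts from [16, Chapter 3], see also [12].

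**Theorem 2.3.**

(a) *If $P$ is regular, then $\nu(C_0P^{-1}B_0)\le\deg\det P$, with equality if and only if $(P,B_0,C_0)$ is minimal.*

(b) *Let $P=[P_{ij}]$ and $P'=[P'_{ij}]$ be $2\times2$ block matrix polynomials with the same block sizes. Suppose that $(P_{11},P_{12},P_{21})$ and $(P'_{11},P'_{12},P'_{21})$ are minimal, that the Schur complements of $P_{11}$ and $P'_{11}$ are equal, and that $\deg\det P_{11}$ does not exceed the size of $P_{11}$. Then $UPV=P'$ for some unimodular $U=\begin{bmatrix}*&0\\ *&I\end{bmatrix}$ and $V=\begin{bmatrix}*&*\\0&I\end{bmatrix}$.*

(c) *Every strictly proper $M$ equals $C_0L^{-1}B_0$, where $B_0,C_0$ are constant and $L$ is a pencil of size $\nu(M)$ with nonsingular leading coefficient. Any other such triple equals $(U_0LV_0,U_0B_0,C_0V_0)$ for a unique pair of nonsingular constant matrices $U_0,V_0$.*

We also use two standard forms of a matrix $g\in GL_r(\mathbb C((z)))$.

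- *Birkhoff factorization.* We have $g=Rz^\kappa h$ with $R(\lambda)$ unimodular, $\kappa\in\mathbb Z^r$ and $h\in GL_r(\mathcal O)$. This follows by row reduction [12] of a sufficiently long truncation of $g$.
- *Hermite form over $\mathcal O$.* We have $g\mathcal O^r=Xz^p\mathcal O^r$ for a unique $p\in\mathbb Z^r$ and a unique $p$-reduced $X$. Here *$p$-reduced* means that $X$ is unit upper triangular and that $X_{ij}$, for $i<j$, contains only powers $z^l$ with $l<p_i-p_j$.

A set is *constructible* if it is a finite Boolean combination of algebraic sets. Projections of constructible sets are constructible, by Chevalley's theorem. Finally, we use the negative solution of Hilbert's tenth problem in the following form.

**Theorem 2.4** ([15]). *There are integers $\ell,d$ such that no algorithm decides whether a given $f\in\mathbb Z[t_1,\dots,t_\ell]$ of degree at most $d$ has a zero in $\mathbb Z^\ell$.*

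## 3. Rosenbrock linearizations and transfer functions

In this section $\mathcal S$ is admissible. Put
$$F:=CA^{-1}B,\qquad H:=D^{-1}.$$
Both matrices are nonsingular, and $\nu(F)=mn$, $\nu(H)=kr$.

**Definition 3.1.** Let $\mathbb L$ be a system pencil with $L,K$ regular and $\operatorname{rank}\mathcal B=\operatorname{rank}\mathcal C=r$. Choose constant factorizations $\mathcal B=-B_1C_2$ and $\mathcal C=B_2C_1$ with inner dimension $r$. We call
$$(F_{\mathbb L},H_{\mathbb L}):=(C_1L^{-1}B_1,\ C_2K^{-1}B_2)$$
a *transfer pair* of $\mathbb L$.

The other factorizations give exactly the pairs $(T_0^{-1}F_{\mathbb L}R_0,\ R_0^{-1}H_{\mathbb L}T_0)$ with $R_0,T_0\in GL_r(\mathbb C)$. Pencils in the same class have the same transfer pairs.

**Lemma 3.2.** *Let $(L,B_1,C_1)$ and $(P,B_0,C_0)$ be minimal triples, where $L$ is a pencil, $L$ and $P$ have the same size $s>r$, and $B_i,C_i$ are constant. Suppose that*
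$$C_1L^{-1}B_1=T^{-1}C_0P^{-1}B_0R$$
*is a nonsingular $r\times r$ matrix and that $R,T$ are unimodular. Then there are unimodular $U,V$ with*
$$ULV=P,\qquad UB_1=B_0R,\qquad C_1V=T^{-1}C_0.$$

*Proof.* The matrices $B_i,C_i$ have rank $r$. After constant changes of bases we may assume that $B_i^T=C_i=[0\ \ I_r]$ for $i=0,1$. Put
$$P':=\operatorname{diag}(I,R^{-1})\,P\,\operatorname{diag}(I,T).$$
The trailing $r\times r$ blocks of $L^{-1}$ and $P'^{-1}$ are equal and nonsingular. Hence the leading blocks $L_{11}$ and $P'_{11}$ are regular and have the same Schur complement, namely the inverse of that trailing block.

The minimality assumptions say that $(L_{11},L_{12},L_{21})$ and $(P'_{11},P'_{12},P'_{21})$ are minimal. Also $\deg\det L_{11}\le s-r$, since $L$ is a pencil. Theorem 2.3(b) gives unimodular $U',V'$ with $U'LV'=P'$, $U'B_1=B_1$ and $C_1V'=C_1$. Take $U=\operatorname{diag}(I,R)U'$ and $V=V'\operatorname{diag}(I,T^{-1})$. ∎

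**Theorem 3.3.** *Let $\mathcal S$ be admissible.*

(a) *A system pencil belongs to $\mathcal R(\mathcal S)$ if and only if it has a transfer pair of the form*
$$(T^{-1}FR,\ R^{-1}HT),\qquad R,T\ \text{unimodular}.\tag{3.1}$$
*If (2.1) holds, then $R$ can be chosen with $\deg R\le\deg U$.*

(b) *A pair (3.1) is a transfer pair of some system pencil if and only if both of its members are strictly proper. The pencils with this transfer pair form one class.*

*Proof.* (a) Put
$$\widehat A=\operatorname{diag}(I,A),\quad\widehat D=\operatorname{diag}(D,I),\quad\widehat B=e_m\otimes B,\quad\widehat C=e_m^T\otimes C,\quad\widehat I=e_1\otimes I_r.$$
Then (2.1) reads
$$ULV=\widehat A,\qquad\widetilde UK\widetilde V=\widehat D,\qquad U\mathcal B\widetilde V=-\widehat B\widehat I^{\,T},\qquad\widetilde U\mathcal CV=\widehat I\widehat C.\tag{3.2}$$

Suppose that (3.2) holds. Then $L,K$ are regular and $\mathcal B,\mathcal C$ have rank $r$. On each side of $(UB_1)(C_2\widetilde V)=\widehat B\widehat I^{\,T}$, the second factor has a polynomial right inverse. So the columns of $UB_1$ and of $\widehat B$ are bases of the same $\mathbb C[\lambda]$-module. The same argument applies to the last equation in (3.2). Hence there are unimodular $R,T$ with
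$$UB_1=\widehat BR,\qquad C_2\widetilde V=R^{-1}\widehat I^{\,T},\qquad\widetilde UB_2=\widehat IT,\qquad C_1V=T^{-1}\widehat C.\tag{3.3}$$
Thus $C_1L^{-1}B_1=C_1V\widehat A^{-1}UB_1=T^{-1}FR$, and likewise $C_2K^{-1}B_2=R^{-1}HT$. Since $\widehat B$ has a constant left inverse, $\deg R\le\deg U$.

Conversely, suppose that $\mathbb L$ has the transfer pair (3.1). Its members have $mn$ and $kr$ finite poles. So $(L,B_1,C_1)$ and $(K,B_2,C_2)$ are minimal by Theorem 2.3(a). Apply Lemma 3.2 to the first triple and $(\widehat A,\widehat B,\widehat C)$. Apply it also to the second triple and $(\widehat D,\widehat I,\widehat I^{\,T})$, with the roles of $R$ and $T$ exchanged. This gives (3.3) and the first two equations of (3.2). The other two follow from (3.3).

(b) If (3.1) is a transfer pair, then $\deg\det L=mn$ and $\deg\det K=kr$ by (a). So $L^{-1}$ and $K^{-1}$ are strictly proper, and so are both members of the pair.

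Conversely, if both members are strictly proper, realize them by Theorem 2.3(c), with pencils of sizes $mn$ and $kr$. The matrices $B_i,C_i$ have rank $r$ because the members are nonsingular. Then $\mathcal B=-B_1C_2$ and $\mathcal C=B_2C_1$ complete the required system pencil. The last assertion follows from the second part of Theorem 2.3(c). ∎

We call the class with transfer pair $(F,H)$ the *companion class*.

**Corollary 3.4.** *Let $\mathcal S$ be admissible. Every pencil in $\mathbb L_1(G)\cup\mathbb L_2(G)$ with $L$ and $K$ regular lies in the companion class. If $r=1$, then this class is all of $\mathcal R(\mathcal S)$.*

*Proof.* For $\mathbb L_1(G)$ take $B_1=v\otimes B$, $C_1=e_m^T\otimes C$, $B_2=w\otimes I_r$ and $C_2=e_k^T\otimes I_r$. The ansatz equations give
$$L^{-1}(v\otimes I_n)=\Lambda_{m-1}\otimes A^{-1},\qquad K^{-1}(w\otimes I_r)=\Lambda_{k-1}\otimes D^{-1}.$$
Hence $v,w\ne0$ and the transfer pair is $(F,H)$. The calculation for $\mathbb L_2(G)$ is the transposed one. If $r=1$, then $R$ and $T$ in (3.1) are constants. ∎

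The linearizations in non-monomial bases of [3] differ from these pencils by constant block diagonal factors, so they lie in the companion class too. By [4, Lemma 2.13 and the proof of Theorem 2.18], so do the Fiedler-type linearizations constructed there.

**Example 3.5.** Let $r\ge2$ and let $N\in\mathbb C^{r\times r}$ satisfy $N^2=0$. Let $L$ be the second companion pencil of $A$ and $K$ the first companion pencil of $D$, so that $(L,e_1)\in\mathcal L_2(A)$ and $(K,e_1)\in\mathcal L_1(D)$. Consider
$$\mathbb L_N=\left[\begin{array}{c|c}L&-e_me_k^T\otimes B-(e_{m-1}e_k^T-e_me_{k-1}^T)\otimes BN\\\hline e_1e_1^T\otimes C&K\end{array}\right].$$
Take $B_1=e_m\otimes B+e_{m-1}\otimes BN$, $C_2=e_k^T\otimes I_r-e_{k-1}^T\otimes N$, $B_2=e_1\otimes I_r$ and $C_1=e_1^T\otimes C$. The transfer pair is
$$\big(F(I+\lambda N),\ (I-\lambda N)H\big),$$
so $\mathbb L_N\in\mathcal R(\mathcal S)$. For $N\ne0$ its first member is not $O(\lambda^{-m})$ at infinity. Hence $\mathbb L_N$ is outside the companion class.

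## 4. Classification of linearizations of the system matrix

Throughout this section $r\ge2$. By Theorem 3.3, we must find all unimodular $R,T$ which make (3.1) strictly proper. This condition depends only on the modules $R\mathcal O^r$ and $T\mathcal O^r$.

We say that $g\in GL_r(\mathbb C((z)))$ *splits* if $g\mathcal O^r=R\mathcal O^r$ for some unimodular $R$. Such an $R$ is unique up to a constant right factor, because $\mathbb C[\lambda]\cap\mathcal O=\mathbb C$.

**Lemma 4.1.** *Let $g$ depend on a parameter $\theta$ in a Zariski open subset of an affine space. Suppose that $\det g$ has order zero, that $z^dg$ and $z^dg^{-1}$ have entries in $\mathcal O$ for a fixed $d$, and that the coefficients of $g^{-1}$ are regular functions of $\theta$. Then the set on which $g$ splits is Zariski open. On this set $\deg R\le d$, and $R$ can be chosen with regular coefficients.*

*Proof.* Write $g=Rz^\kappa h$ in Birkhoff form. Then $\sum\kappa_i=0$. Consider the condition
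$$g^{-1}x\in z\mathcal O^r,\qquad x\in\mathbb C[\lambda]^r.\tag{4.1}$$
It has only the zero solution if and only if all $\kappa_i\ge0$, that is, $\kappa=0$. Hence $g$ splits if and only if (4.1) has only the zero solution. Every solution has degree at most $d$, so (4.1) is a finite homogeneous linear system with regular coefficients. Full column rank is an open condition.

When $g$ splits, normalize $R$ by $g^{-1}R\in I+z\mathcal O^{r\times r}$. Then $\deg R\le d$, and the columns of $R$ solve inhomogeneous systems with the same matrix as (4.1). They are regular in $\theta$ by Cramer's rule. ∎

Put $\Omega:=HF$. Then $\Omega=z^{m+k}(\Omega_0+O(z))$ with $\Omega_0=D_k^{-1}CA_m^{-1}B$. Suppose that $\Omega_0=W_0\Gamma_0W_0^{-1}$, where $\Gamma_0$ is diagonal with distinct diagonal entries. Then
$$\Omega=z^{m+k}W\Gamma W^{-1},\qquad W=W_0(I+zW_1+z^2W_2+\cdots),\qquad\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_r),$$
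where $\gamma_i\in\mathcal O$ and $W_1,W_2,\dots$ have zero diagonal. Indeed, comparing coefficients determines $W$ and $\Gamma$ recursively, and the recursion divides only by differences of the diagonal entries of $\Gamma_0$. With $\widetilde W:=z^kDW\in GL_r(\mathcal O)$ we have
$$\widetilde W^{-1}FW=z^m\Gamma,\qquad W^{-1}H\widetilde W=z^kI.\tag{4.2}$$

**Definition 4.2.** An admissible $\mathcal S$ is *typical* if $\Omega_0$ has distinct eigenvalues and the following hold.

(T1) The matrices $Wz^p$ and $\widetilde Wz^p$ split for every $p\in\mathbb Z_0^r$.

(T2) Every matrix polynomial which commutes with $\Omega$ and has constant determinant, possibly zero, equals $cI$ for some $c\in\mathbb C$.

Another choice of $W_0$ multiplies $W$ on the right by a permutation matrix and a diagonal matrix in $GL_r(\mathcal O)$. So (T1) does not depend on this choice.

**Proposition 4.3.** *For $m,k\ge2$ and $2\le r\le n$, almost every $\mathcal S$ is typical.*

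*Proof.* Let $\Theta$ be the set of tuples $(A,B,C,D_0,\dots,D_{k-1},W_0,\Gamma_0)$ in which $A_m$, $CA_m^{-1}B$, $W_0$ are nonsingular and $\Gamma_0$ is diagonal with distinct nonzero diagonal entries. Minimality is not required here. Each tuple defines a system through
$$D_k:=CA_m^{-1}BW_0\Gamma_0^{-1}W_0^{-1}.$$
The set $\Theta$ is Zariski open in an affine space, and the coefficients of $W^{\pm1}$ and $\widetilde W^{\pm1}$ are regular on it. For $0\ne p\in\mathbb Z_0^r$ consider two conditions.

- $(a_p)$ Both $Wz^p$ and $\widetilde Wz^p$ split.
- $(b_p)$ The only matrix polynomial $Z$ for which $z^{-p}W^{-1}ZW$ is a diagonal matrix over $\mathcal O$ is $Z=0$.

The first is Zariski open by Lemma 4.1. In the second, $\deg Z\le\max|p_i|$. So $Z$ has finitely many unknown coefficients, subject to homogeneous linear equations with regular coefficients. Hence $(b_p)$ is Zariski open as well.

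*These conditions imply (T1) and (T2).* For (T1) this is clear, the case $p=0$ being trivial. Let $Z$ be as in (T2). Then $W^{-1}ZW=\operatorname{diag}(\zeta_1,\dots,\zeta_r)$. If $\det Z=0$, some $\zeta_i$ vanishes. We can then choose $0\ne p\in\mathbb Z_0^r$ with $\zeta_j\in z^{p_j}\mathcal O$ for all $j$, and $(b_p)$ gives $Z=0$.

If $\det Z\ne0$, the orders of the $\zeta_j$ form a vector in $\mathbb Z_0^r$, which must be zero by the conditions $(b_p)$. So $Z$ has entries in $\mathcal O$ and is therefore constant. Applying the first case to $Z-cI$, with $c$ an eigenvalue of $Z$, gives $Z=cI$.

*Each $(a_p)$ holds somewhere.* Let $\Delta=\operatorname{diag}(1,\dots,r)$, let $\mathbf 1$ be the vector of ones, and define the commuting pencils
$$\Pi_j:=\lambda(\Delta-jI)+\mathbf 1\mathbf 1^T,\qquad0\le j\le r.$$
For $\lambda_0,\epsilon\in\mathbb C$ and $Q\in\mathbb C^{r\times r}$, consider the point of $\Theta$ given by
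$$A=\lambda^mI_n,\quad C=B^T=[I_r\ \ 0],\quad D=(\lambda-\lambda_0)^{k-1}\Pi_0+\epsilon Q,\quad W_0=I,\quad\Gamma_0=\Delta^{-1}.\tag{4.3}$$
Here $\Omega=\lambda^{-m}D^{-1}$.

Take $\epsilon=0$. Then $W$ diagonalizes every $\Pi_j$, and the $i$-th eigenvalue of $\Pi_j$ is $(i-j)\lambda+1+O(z)$. Thus $\det\Pi_j$ has degree $r-1$ for $1\le j\le r$. Since $\Pi_j(0)$ has rank one, its Smith form is $\operatorname{diag}(1,\lambda,\dots,\lambda)$. Consequently
$$\Pi_i\Pi_j^{-1}=I+(j-i)\lambda\Pi_j^{-1}\qquad(1\le i,j\le r)$$
is a matrix polynomial, and so is its inverse. Hence $Z_p:=\prod_{i=1}^r\Pi_i^{p_i}$ is unimodular for $p\in\mathbb Z_0^r$. Its $i$-th eigenvalue has order $p_i$. Therefore
$$Wz^p\mathcal O^r=Z_pW\mathcal O^r=Z_p\mathcal O^r.$$
The same holds for $\widetilde W$, since $W^{-1}\widetilde W$ is diagonal when $\epsilon=0$. This proves $(a_p)$ at this point.

*Each $(b_p)$ holds somewhere.* As $p\ne0$, the matrix $Z_p$ is not scalar. Choose $\lambda_0$ and $Q$ so that $Z_p(\lambda_0)$ does not commute with $Q$. Suppose that $(b_p)$ fails at (4.3) for every $\epsilon\ne0$, and choose solutions $Z^{(\epsilon)}$ of norm one. They commute with $\Omega$, and hence with $D$. Since $D(\lambda_0)=\epsilon Q$, each $Z^{(\epsilon)}(\lambda_0)$ commutes with $Q$.

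A limit point $Z\ne0$ as $\epsilon\to0$ is a solution for $\epsilon=0$, and $Z(\lambda_0)$ commutes with $Q$. The matrix polynomial $Z_p^{-1}Z$ has entries in $\mathcal O$, so it is constant. It commutes with $\Pi_0$, hence with both $\Delta$ and $\mathbf 1\mathbf 1^T$, so it is scalar. Thus $Z=cZ_p$ with $c\ne0$, contrary to the choice of $Q$.

It follows that all the conditions hold outside a countable union of proper algebraic subsets of $\Theta$, which is a null set. The map $(W_0,\Gamma_0)\mapsto W_0\Gamma_0W_0^{-1}$ is a submersion. So the map from $\Theta$ to systems is a submersion, and its image is open and of full measure. The systems in the image that violate (T1) or (T2) have a null preimage. By Fubini's theorem they form a null set. ∎

We can now state the classification. Define
$$\mathcal I:=\{(p,q)\in\mathbb Z_0^r\times\mathbb Z_0^r:\ 1-k\le q_i-p_i\le m-1\ \text{for all }i\},$$
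$$\delta:=(m+k-2)\frac{r(r-1)}2,\qquad\omega:=2m^2n^2+2k^2r^2-1.$$
The set $\mathcal I$ is infinite, since it contains every pair $(p,p)$.

**Theorem 4.4** (Classification of Rosenbrock linearizations). *Let $r\ge2$ and let $\mathcal S$ be typical. Then $\mathcal R(\mathcal S)$ is a disjoint union of constructible sets $\mathcal R_{p,q}$, $(p,q)\in\mathcal I$, with the following properties.*

(a) *Each $\mathcal R_{p,q}$ is a union of classes. These classes are parametrized bijectively by a nonempty Zariski open subset of $\mathbb C^\delta$, with transfer pairs depending rationally on the parameter.*

(b) *Every class has dimension $\omega$, and $\dim\mathcal R_{p,q}=\omega+\delta$.*

(c) *If $\mathbb L\in\mathcal R_{p,q}$, then every $U$ in (2.1) and every $R$ in (3.1) satisfy $\deg U\ge\deg R\ge\max_i(-p_i)$.*

*The companion class corresponds to a single parameter value in $\mathcal R_{0,0}$.*

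*Proof.* Suppose that $(R,T)$ and $(R',T')$ give the same pair (3.1). Then $R^{-1}\Omega R=R'^{-1}\Omega R'$. By (T2), $R'=cR$, and then $T'=cT$. So by Theorem 3.3, the classes in $\mathcal R(\mathcal S)$ correspond bijectively to the pairs of modules $(R\mathcal O^r,T\mathcal O^r)$ for which $R,T$ are unimodular and (3.1) is strictly proper.

Using Hermite forms, write uniquely
$$R\mathcal O^r=WXz^p\mathcal O^r,\qquad T\mathcal O^r=\widetilde WYz^q\mathcal O^r,\tag{4.4}$$
where $X$ is $p$-reduced and $Y$ is $q$-reduced. Taking determinants shows that $p,q\in\mathbb Z_0^r$. Let $\mathcal R_{p,q}$ be the union of the classes with these exponents.

(a) By (4.2), strict properness is equivalent to
$$(Y^{-1}\Gamma X)_{ij}\in z^{q_i-p_j-m+1}\mathcal O,\qquad(X^{-1}Y)_{ij}\in z^{p_i-q_j-k+1}\mathcal O\qquad(i\le j).\tag{4.5}$$
For $i=j$ these conditions say exactly that $(p,q)\in\mathcal I$. Fix such a pair. We solve the other conditions in order of increasing $j-i$. For $i<j$,
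$$\begin{bmatrix}(Y^{-1}\Gamma X)_{ij}\\(X^{-1}Y)_{ij}\end{bmatrix}=\Phi\begin{bmatrix}X_{ij}\\Y_{ij}\end{bmatrix}+\phi,\qquad\Phi=\begin{bmatrix}\gamma_i&-\gamma_j\\-1&1\end{bmatrix}.$$
Here $\phi$ is a polynomial over $\mathcal O$, without constant term, in the entries $X_{ab},Y_{ab}$ with $0<b-a<j-i$. Moreover $\Phi\in GL_2(\mathcal O)$, since $\gamma_i-\gamma_j$ has order zero. Put
$$\mathcal M=z^{q_i-p_j-m+1}\mathcal O\oplus z^{p_i-q_j-k+1}\mathcal O,\qquad\mathcal M_0=z^{p_i-p_j}\mathcal O\oplus z^{q_i-q_j}\mathcal O.$$
Because $(p,q)\in\mathcal I$, each exponent in $\mathcal M_0$ is at least each exponent in $\mathcal M$. So $\mathcal M_0\subseteq\Phi^{-1}\mathcal M$. Comparing orders of determinants gives
$$\dim_{\mathbb C}(\Phi^{-1}\mathcal M/\mathcal M_0)=m+k-2.$$

Let $\pi$ delete from a pair of series all the terms belonging to $\mathcal M_0$. The reduced solutions $(X_{ij},Y_{ij})^T$ of (4.5) are then exactly the elements of
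$$-\pi(\Phi^{-1}\phi)+\pi(\Phi^{-1}\mathcal M).$$
This is a translate of a fixed vector space of dimension $m+k-2$. The translation depends polynomially on the coefficients chosen earlier.

There are $r(r-1)/2$ positions $i<j$. So the reduced solutions $(X,Y)$ of (4.5) are parametrized bijectively and polynomially by $\theta\in\mathbb C^\delta$. Their orders are bounded below independently of $\theta$, and $\theta=0$ gives $X=Y=I$.

A solution comes from a class if and only if $WXz^p$ and $\widetilde WYz^q$ both split. By Lemma 4.1 this happens on a Zariski open set $\Theta_{p,q}$, on which $R$ and $T$ can be chosen regular in $\theta$ and of bounded degree. By (T1), $0\in\Theta_{p,q}$. This proves (a). The companion class has $R=T=I$, that is, $p=q=0$ and $\theta=0$.

(b) A class is an orbit of $(GL_{mn}(\mathbb C)\times GL_{kr}(\mathbb C))^2$, a group of dimension $\omega+1$. Suppose that constant matrices $U,V,\widetilde U,\widetilde V$ fix $\mathbb L$. As in (3.3), there are constant $R_0,T_0$ with
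$$UB_1=B_1R_0,\qquad C_2\widetilde V=R_0^{-1}C_2,\qquad\widetilde UB_2=B_2T_0,\qquad C_1V=T_0^{-1}C_1.$$
Then $(RR_0,TT_0)$ gives the same pair (3.1) as $(R,T)$, so $R_0=T_0=cI$. The uniqueness in Theorem 2.3(c) now shows that $U$ and $\widetilde U$ equal $cI$, and that $V$ and $\widetilde V$ equal $c^{-1}I$. Thus the stabilizer has dimension one and the class has dimension $\omega$.

Consider the pairs $(\theta,\mathbb L)$ such that $\theta\in\Theta_{p,q}$ and $\mathbb L$ has the transfer pair belonging to $\theta$. They form a constructible set, by elimination of $B_i,C_i$. Its fibres over $\Theta_{p,q}$ are classes, and it projects bijectively onto $\mathcal R_{p,q}$. Hence $\mathcal R_{p,q}$ is constructible of dimension $\omega+\delta$.

(c) The least order of an entry of $R$ is $-\deg R$. By (4.4) it equals the least order of an entry of $Xz^p$, which is at most $\min_ip_i$. The pencil determines $R$ up to a constant factor, so Theorem 3.3(a) gives $\deg U\ge\deg R$. ∎

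**Corollary 4.5.** *Let $r\ge2$ and let $\mathcal S$ be typical.*

(a) *There is no $d$ such that every $\mathbb L\in\mathcal R(\mathcal S)$ satisfies (2.1) with $\deg U\le d$.*

(b) *The set $\mathcal R(\mathcal S)$ is not constructible. In particular, it is not described by finitely many rank conditions on matrices depending polynomially on the pencil.*

(c) *Let $\mathcal V$ be a complex vector space of system pencils, almost all of which lie in $\mathcal R(\mathcal S)$. Then $\mathcal V$ meets only finitely many $\mathcal R_{p,q}$. Hence no finite collection of such spaces meets every class.*

*Proof.* Part (a) follows from Theorem 4.4(c).

(b) If $\mathcal R(\mathcal S)$ were constructible, it would have dimension $\omega+\delta$, being a countable union of constructible sets of that dimension. Each $\mathcal R_{p,q}$ would then be dense in one of the finitely many irreducible components of its closure. This is impossible, because two dense constructible subsets of an irreducible variety intersect.

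(c) Some $\mathcal V\cap\mathcal R_{p,q}$ has positive measure in $\mathcal V$. Being constructible, it is dense in $\mathcal V$. Let $d$ bound $\deg R$ on $\Theta_{p,q}$.

Take any $\mathbb L\in\mathcal V\cap\mathcal R(\mathcal S)$, with transfer pair (3.1), and choose $\mathbb L_j\in\mathcal R_{p,q}$ converging to $\mathbb L$. All the off-diagonal blocks have rank $r$, so their factorizations can be chosen to converge to those of $\mathbb L$. Multiplying the two members of each transfer pair gives
$$R_j^{-1}\Omega R_j\longrightarrow R^{-1}\Omega R$$
at all but finitely many $\lambda$. Here $R_j$ is unimodular of degree at most $d$, and we scale it to have norm one.

A limit point $R_\infty\ne0$ of the $R_j$ has constant determinant, and $R_\infty R^{-1}$ commutes with $\Omega$. By (T2), $R_\infty=cR$ with $c\ne0$. So $\deg R\le d$. By Theorem 4.4(c), only finitely many elements of $\mathcal I$ are compatible with this bound. ∎

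## 5. Vector spaces spanned by Hermitian pencils

We now make the discrete behaviour found above explicit inside one vector space. The following notion is modelled on the local linearizations of [8].

**Definition 5.1.** A system pencil is a *local Rosenbrock linearization* of $\mathcal S$ if, for every $\lambda_0\in\mathbb C$, equation (2.1) holds with rational matrices $U,V,\widetilde U,\widetilde V$ that are defined and nonsingular at $\lambda_0$.

Smith forms are determined locally. So for such a pencil, $L$, $K$ and $\mathbb L$ are linearizations of $A$, $D$ and $\mathcal S$ in the classical sense.

We write $P\sim P'$ if $PR=RP'$ for some unimodular $R$. We call $P$ and $P'$ *locally similar* if, for every $\lambda_0\in\mathbb C$, this equation holds with a rational $R$ that is defined and nonsingular at $\lambda_0$.

**Lemma 5.2.** *For $t\in\mathbb C$ let*
$$P_t=\begin{bmatrix}0&\lambda&1+t\lambda\\\lambda&-2&0\\0&0&0\end{bmatrix}.$$
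*Then $P_t$ is locally similar to $P_0$. Moreover, $P_t\sim P_0$ if and only if $t\in\mathbb Z$.*

*Proof.* Let $N$ be the leading $2\times2$ block, so that $\det N=-\lambda^2$. The last row of $P_tR=RP_0$ forces $R=\begin{bmatrix}R_1&x\\0&c\end{bmatrix}$. The remaining equations are
$$NR_1=R_1N,\qquad Nx+c(1+t\lambda)e_1=R_1e_1.\tag{5.1}$$
At $\lambda_0\ne0$ take $R_1=I$, $c=1$ and $x=-t\lambda N^{-1}e_1$. At $\lambda_0=0$ take $R_1=(1+t\lambda)I$, $c=1$ and $x=0$. This proves local similarity.

A matrix polynomial commuting with $N$ has the form $aI+bN$ with rational $a,b$. Its diagonal entries $a$ and $a-2b$ show that $a,b$ are polynomials. Since $N^2+2N=\lambda^2I$, the matrix
$$E:=N+(1+\lambda)I$$
has inverse $N+(1-\lambda)I$. Both $\lambda I$ and $N$ lie in $\mathbb C[E,E^{-1}]$, so this is the ring of all matrix polynomials commuting with $N$. As $\operatorname{tr}E=2\lambda$, the matrix $E$ satisfies no nonzero polynomial equation over $\mathbb C$. The units of the ring are therefore the matrices $\kappa E^j$ with $\kappa\in\mathbb C\setminus\{0\}$ and $j\in\mathbb Z$.

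Thus $P_t\sim P_0$ if and only if, for some $j\in\mathbb Z$ and nonzero constants $c,\kappa$,
$$\kappa E^je_1-c(1+t\lambda)e_1\in N\,\mathbb C[\lambda]^2.$$
The module $\mathbb C[\lambda]^2/N\mathbb C[\lambda]^2$ is isomorphic to $\mathbb C[\lambda]/(\lambda^2)$, with generator $e_1$. On it $E$ acts as $1+\lambda$. So the condition reads
$$\kappa(1+j\lambda)\equiv c(1+t\lambda)\pmod{\lambda^2},$$
that is, $\kappa=c$ and $t=j$. ∎

**Lemma 5.3.** *For $x,y,w\in\mathbb C$ let*
$$Q_{x,y,w}=\begin{bmatrix}0&x\lambda&1+w\lambda\\0&\lambda&y(\lambda^2-\lambda)\\0&0&\lambda^2\end{bmatrix}.$$
*Then $Q_{x,y,w}$ is locally similar to $Q_{0,0,0}$. Moreover, $Q_{x,y,w}\sim Q_{0,0,0}$ if and only if $w=xy$.*

*Proof.* In the constant basis $e_1,\ e_2+xe_1,\ e_3-ye_2$, the matrix becomes $Q_{0,0,s}$ with $s=w-xy$. The equation $Q_{0,0,s}R=RQ_{0,0,0}$ is solved by $R=I+(s/\lambda)e_1e_3^T$ and by $R=\operatorname{diag}(1+s\lambda,1,1)$. These solutions give local similarity at $\lambda_0\ne0$ and at $\lambda_0=0$, respectively.

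Since $0,\lambda,\lambda^2$ are distinct, every solution $R$ is upper triangular. If $R$ is unimodular, its diagonal entries are nonzero constants. The $(1,3)$ entry of the equation is $(1+s\lambda)R_{33}=R_{11}+\lambda^2R_{13}$, which forces $s=0$. The converse is clear. ∎

For $\alpha\in\mathbb Z_{\ge0}^\ell$ we write $|\alpha|=\sum\alpha_i$ and $t^\alpha=\prod t_i^{\alpha_i}$.

**Theorem 5.4.** *Let $m,k\ge2$ and $\ell,d\ge1$, and put $n=r=6\binom{\ell+d}{d}-6$. There are an admissible Hermitian system matrix $\mathcal S$ with these sizes and degrees, and linearly independent Hermitian system pencils $\mathbb H_\alpha$, $|\alpha|\le d$, all with Gaussian integer coefficients, such that for complex $c_\alpha$ the pencil $\sum c_\alpha\mathbb H_\alpha$ is*

(a) *a local Rosenbrock linearization of $\mathcal S$ if and only if $c_0\ne0$;*

(b) *a Rosenbrock linearization of $\mathcal S$ if and only if $c_0\ne0$ and there is $t\in\mathbb Z^\ell$ with $c_\alpha=c_0t^\alpha$ for all $\alpha$.*

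*Proof.* Let $\tau=(\tau_\alpha)$ be a vector indexed by the $\alpha$ with $1\le|\alpha|\le d$. To each such $\alpha$ assign a $3\times3$ block. If $|\alpha|=1$, take $P_{\tau_\alpha}$. Otherwise fix a decomposition $\alpha=\beta+\gamma$ with $\beta,\gamma\ne0$, and take $Q_{\tau_\beta,\tau_\gamma,\tau_\alpha}$. Number the blocks, add $3jI$ to the $j$-th one, and let $\mathcal P_\tau$ be their direct sum. With $\mathrm i=\sqrt{-1}$, put
$$M_\tau:=\lambda^mI+\operatorname{diag}(\mathcal P_\tau+\mathrm iI,\ \mathcal P_\tau^T-\mathrm iI).$$

The characteristic polynomials of the $3\times3$ diagonal blocks of $M_\tau$ do not depend on $\tau$. They are pairwise coprime over $\mathbb C(\lambda)$, because at $\lambda=0$ their roots lie in the disjoint sets $\{3j,3j-2\}+\mathrm i$ and $\{3j,3j-2\}-\mathrm i$. So every solution of $M_\tau R=RM_0$ is block diagonal. By Lemmas 5.2 and 5.3 and their transposes, $M_\tau$ is always locally similar to $M_0$, and
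$$M_\tau\sim M_0\iff\text{there is }t\in\mathbb Z^\ell\text{ with }\tau_\alpha=t^\alpha\text{ for all }\alpha.\tag{5.2}$$

Let $J=\begin{bmatrix}0&I\\I&0\end{bmatrix}$ have size $r$, and define
$$\mathcal S_\tau:=\left[\begin{array}{c|c}M_\tau J&I\\\hline I&\lambda^kJ\end{array}\right],\qquad\mathcal S:=\mathcal S_0.$$
This matrix is Hermitian for real $\tau$. The coefficient of $\lambda^m$ in $M_\tau$ has all its eigenvalues in $\{1,2\}$. Since $B=-I$ and $C=I$, every $\mathcal S_\tau$ is admissible.

For a matrix polynomial $A$ of degree $m$, let $L_A=\lambda X+Y$ be the block-symmetric pencil with ansatz vector $e_m$, see [11]. Its blocks are
$$X_{ij}=A_{2m+1-i-j},\qquad Y_{ij}=-A_{2m-i-j}\quad(i,j<m),\qquad Y_{mm}=A_0,$$
where the other blocks of $Y$ vanish and $A_j=0$ for $j>m$. Then $(L_A,e_m)\in\mathcal L_1(A)$. The map $A\mapsto L_A$ is linear and injective, and it preserves Hermitian structure. Also $L_A$ is regular if $A_m$ is nonsingular. Using the same construction in degree $k$, form the double ansatz pencil of [3] for $\mathcal S_\tau$:
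$$\mathbb L_\tau:=\left[\begin{array}{c|c}L_{M_\tau J}&e_me_k^T\otimes I\\\hline e_ke_m^T\otimes I&L_{\lambda^kJ}\end{array}\right]=:\mathbb H_0+\sum_{\alpha\ne0}\tau_\alpha\mathbb H_\alpha.$$

The $\mathbb H_\alpha$ are Hermitian. They are linearly independent, since $\tau\mapsto\mathbb L_\tau$ is injective and only $\mathbb H_0$ has a nonzero trailing block. If $c_0=0$, the trailing block of $\sum c_\alpha\mathbb H_\alpha$ vanishes, so this pencil is not even a local Rosenbrock linearization. Nonzero scalar factors affect neither (a) nor (b). It therefore remains to consider the pencils $\mathbb L_\tau$.

By Corollary 3.4, $\mathbb L_\tau\in\mathcal R(\mathcal S_\tau)$. If $M_\tau R=RM_0$ with $R$ a nonsingular rational matrix, then
$$\operatorname{diag}(R^{-1},JR^{-1}J)\ \mathcal S_\tau\ \operatorname{diag}(JRJ,R)=\mathcal S_0.$$
Together with local similarity this proves (a). Together with (5.2) it proves the sufficiency in (b).

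For the necessity, suppose that $\mathbb L_\tau\in\mathcal R(\mathcal S_0)$. By Corollary 3.4, $\mathbb L_\tau$ has the transfer pair $(-JM_\tau^{-1},\ \lambda^{-k}J)$. By Theorem 3.3(a), this pair equals
$$(-T^{-1}JM_0^{-1}R,\ \lambda^{-k}R^{-1}JT)$$
for some unimodular $R,T$. Multiplying the second member by the first gives $M_\tau^{-1}=R^{-1}M_0^{-1}R$. Hence $M_\tau\sim M_0$, and (5.2) completes the proof. ∎

For example, $\ell=d=1$ gives a system with $n=r=6$ and a line $\mathbb H_0+t\mathbb H_1$ of classical linearizations. A pencil on this line is a Rosenbrock linearization exactly when $t$ is an integer.

**Corollary 5.5.** *For all $m,k\ge2$ there are an admissible Hermitian $\mathcal S$ of degrees $m,k$ and a vector space $\mathcal V$ with a basis of Hermitian system pencils, such that the following hold.*

(a) *Almost every pencil in $\mathcal V$ is a local Rosenbrock linearization, and hence a classical linearization, of $\mathcal S$.*

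(b) *No algorithm decides whether a hyperplane of $\mathcal V$, given by an equation with integer coefficients in this basis, contains a Rosenbrock linearization of $\mathcal S$. The same holds for Hermitian Rosenbrock linearizations.*

*Proof.* Take $\ell,d$ from Theorem 2.4 and let $\mathcal V$ be the span of the $\mathbb H_\alpha$. Part (a) follows from Theorem 5.4(a). Let $f=\sum f_\alpha t^\alpha$ be a nonzero integer polynomial of degree at most $d$. By Theorem 5.4(b), the hyperplane $\sum f_\alpha c_\alpha=0$ contains a Rosenbrock linearization if and only if $f(t)=0$ for some $t\in\mathbb Z^\ell$. In that case it contains the Hermitian one $\sum t^\alpha\mathbb H_\alpha$. Now apply Theorem 2.4. ∎
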